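# The Order of Magnitude of the Central Moments of the Modulus of Continuity of Multiparameter Poisson and Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the modulus of continuity, on a grid of mesh $1/m$, of the Poisson and empirical processes of an arbitrary distribution with uniform marginals, for $n\ge m^{1+2\delta}$. Its fluctuations about the mean have exact order $(m\log m)^{-1/2}$ for all large $m$ outside an exceptional set, over which $\sum 1/(m\log m\log\log m)$ converges. For each distribution in dimension one or two this set is finite. From dimension three on it can be infinite. The fluctuations are then still $o(m^{-1/2})$, but no better rate holds for all distributions.

*Subject classifications:* Primary 60G17, 60E15; Secondary 60G15, 62G30.

*Keywords and phrases:* Modulus of continuity, central moments, copula, superconcentration, exceptional set.

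## 1. Introduction and Main Results

In Einmahl and Ruymgaart [8] it is shown that the moments of the modulus of continuity of Poisson and empirical processes have an order of magnitude that depends neither on the dimension nor on the underlying distribution, as long as the marginals are uniform. We ask whether this remains true for the *central* moments, and in particular for the variance.

The literature is mainly concerned with the size of such moduli. Almost sure results are given in Orey and Pruitt [14], Stute [16], Mason, Shorack, and Wellner [12], and Einmahl and Ruymgaart [9], and exponential bounds in Einmahl [7] and Segers [15, Proposition A.1]. For the fluctuations, general concentration inequalities (see Ledoux [10]) give $O(m^{-1/2})$. We know of no better bound for an arbitrary multivariate distribution. For one-parameter Brownian motion the modulus is a maximum of $m$ independent ranges, and the order $(m\log m)^{-1/2}$ is classical. Logarithmic improvements of this kind for dependent Gaussian maxima are due to Chatterjee [1] and Tanguy [18], and lower bounds to Ding, Eldan, and Zhai [6]. The improvements require the location of the maximum to be well spread out, as it is for stationary fields. In our setting this can fail.

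We show that the order of the fluctuations is universal in dimensions one and two. In higher dimensions it is universal apart from exceptional grids, and these do occur. The theorems are stated below and proved in Section 2. Section 3 contains some remarks.

Let $\mathscr F_d$ be the class of d.f.'s on $[0,1]^d$ with Uniform $(0,1)$ marginals. No smoothness is assumed. For $F\in\mathscr F_d$, with probability measure $\mu$, put
$$U_n=n^{1/2}(\hat F_n-F),\qquad Z_n=n^{-1/2}(N_n-nF).$$
Here $\hat F_n$ is the empirical d.f. of $n$ independent observations from $F$, and $N_n$ is a Poisson process with mean function $nF$. Let $B$ be the continuous centered Gaussian process with covariance $F(s\wedge t)$.

Divide the unit cube into $m^d$ cubes of side $1/m$, called *cells*, and set
$$M(\Lambda;m)=\max_{R\ \mathrm{cell}}\ \sup_{s,t\in R}|\Lambda(s)-\Lambda(t)|.\tag{1.1}$$
By right-continuity the cells may be taken closed. Fix $\nu\in\mathbb N$ and $\delta\in(0,\frac12)$, and write $\|\cdot\|_\nu$ for the $L^\nu$-norm. We call $B$, and $Z_n$ and $U_n$ with $n\ge m^{1+2\delta}$, the *admissible* processes. For these, [8, Theorem 1.1] gives
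$$\|M(\Lambda;m)\|_\nu\le C(d,\nu,\delta)\Big(\frac{\log m}{m}\Big)^{1/2},\qquad m\ge2.\tag{1.2}$$
(The case of $B$ follows from the central limit theorem and Fatou's lemma.) We study
$$D_\nu(\Lambda;m)=\|M(\Lambda;m)-\mathscr EM(\Lambda;m)\|_\nu .\tag{1.3}$$
Let $\underline D(m)$ and $\overline D(m)$ be the infimum and supremum of (1.3) over the admissible processes of the given $F$.

**THEOREM 1.1.** *There are positive numbers $m_0,C_1,C_2,C_3$, depending only on $d,\nu,\delta$, with the following properties. For each $F\in\mathscr F_d$,*
$$\underline D(m)\ge C_1(m\log m)^{-1/2}\qquad\text{for all }m\ge m_0,\tag{1.4}$$
*and the set $\mathscr X(F)=\{m\ge m_0:\overline D(m)>C_2(m\log m)^{-1/2}\}$ satisfies*
$$\sum_{m\in\mathscr X(F)}\frac1{m\log m\log\log m}\le C_3.\tag{1.5}$$
*If $d\le2$, then $\mathscr X(F)$ is finite for every $F$. In any dimension it is finite if*
$$\mu(z_j>1-\eta,\ z_l>1-\eta)=o(\eta)\quad\text{as }\eta\downarrow0,\ \text{for all }j\ne l.\tag{1.6}$$

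The series in (1.5) diverges when taken over all $m\ge m_0$. Condition (1.6) holds for every $F$ with a bounded density. The second theorem describes how large the fluctuations can be on the exceptional set.

**THEOREM 1.2.** (i) *For each $F\in\mathscr F_d$ and all integers $m_i\ge2$ with $m_{i+1}\ge m_i^2$,*
$$\sum_{i=1}^\infty m_i^{1/2}\,\overline D(m_i)\le C_4(d,\nu,\delta).\tag{1.7}$$
*In particular $\overline D(m)=o(m^{-1/2})$ as $m\to\infty$.*

(ii) *Let $d\ge3$. Let $\theta_i>0$ with $\sum\theta_i\le1$, and let $k_i$ be arbitrary integers. Then there are $F\in\mathscr F_d$ and integers $m_i\ge k_i$ with $m_{i+1}\ge m_i^2$ such that*
$$m_i^{1/2}\,\underline D(m_i)\ge C_5\theta_i\qquad\text{for all }i,\tag{1.8}$$
*where $C_5>0$ is absolute.*

Thus for $d\ge3$ and any sequence $\varepsilon_m\to0$, a single $F$ has $\underline D(m)\ge\varepsilon_m m^{-1/2}$ for infinitely many $m$.

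The main step is inequality (2.16), which bounds the fluctuations on one grid by the growth of the normalized modulus under refinement. The idea of controlling fluctuations by growth comes from the work of Dekking and Host [5] on branching random walks. There is no branching recursion here, and we replace it by the comparison (2.7).

## 2. Proof of the Theorems

The positive numbers $c,C,A,A_1,A_2,A_3$ depend at most on $d,\nu,\delta$, and $c,C$ may change from line to line. We write $L=\log m$. Unless stated otherwise, $m$ exceeds a sufficiently large $m_0(d,\nu,\delta)$.

Let $W$ be Gaussian white noise with variance measure $\mu$, so that $B(t)=W(1_{[0,t]})$. Put $f_{s,t}=1_{[0,t]}-1_{[0,s]}$. For a function $f$ with values in $\{-1,0,1\}$, write
$$v(f)=\mu(f\ne0)=\operatorname{Var}W(f),\qquad x(f)=W(f)/v(f)^{1/2}\quad\text{if }v(f)>0.$$
We often use $P(x(f)^2\ge y)\le e^{-y/2}$. An *$m$-slab of direction $j$* is a set $\{z\in[0,1]^d:(k-1)/m<z_j\le k/m\}$. It has measure $1/m$.

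***Reduction to a Gaussian Maximum.*** Let $q=\lceil L^3\rceil$. Let $\mathscr G_m$ be the set of ordered pairs $(s,t)$ of points of $(mq)^{-1}\mathbb Z^d$ lying in a common cell. Then $|\mathscr G_m|\le m^{d+1}$. Fix an ordering of the pairs, and a cell for each pair. Define
$$Y_m=m^{1/2}\max_{(s,t)\in\mathscr G_m}W(f_{s,t}),\qquad \sigma_m=\|Y_m-\mathscr EY_m\|_\nu .$$
*For every admissible $\Lambda$,*
$$|m^{1/2}D_\nu(\Lambda;m)-\sigma_m|\le C/L.\tag{2.1}$$

Restricting (1.1) to $\mathscr G_m$ changes $m^{1/2}M(\Lambda;m)$ by at most $2m^{1/2}M(\Lambda;mq)$. By (1.2), with $\delta/2$ in place of $\delta$, this has $L^\nu$-norm at most $C/L$.

Next we use the following consequence of [2, Theorem 3.1] and Strassen's theorem. Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^N$, $N\ge2$, with finite third moments, and let $\zeta$ be centered Gaussian with the same covariance. For $\eta>0$, the variables $\max_jn^{-1/2}\sum_i\xi_{ij}$ and $\max_j\zeta_j$ can be coupled so that they differ by more than $C\eta$ with probability at most
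$$\frac{C\log^2N}{\eta^3n^{1/2}}\Big(\max_j\mathscr E|\xi_{1j}|^3+\chi(\xi_1)+\chi(\zeta)\Big),\tag{2.2}$$
where $\chi(\xi)=\mathscr E|\xi|_\infty^31\{|\xi|_\infty>\eta n^{1/2}/\log N\}$.

Take $\eta=m^{-\delta/6}$, and let $\xi_i$ have coordinates $m^{1/2}\int f_{s,t}\,d(\Pi_i-\mu)$. Here $\Pi_i$ is a unit mass at the $i$th observation, or a Poisson process with intensity $\mu$. The third moments are at most $Cm^{1/2}$. The truncation level exceeds $m^{(1+\delta)/2}$, whereas $|\xi_1|_\infty\le m^{1/2}(1+\Pi_1([0,1]^d))$ and $\operatorname{Var}\zeta_j\le d$. Hence both $\chi$-terms are at most 1, and (2.2) is at most $CL^2m^{-\delta/2}$.

Both maxima have $L^{2\nu}$-norm at most $CL^{1/2}$. By the Cauchy–Schwarz inequality their difference has $L^\nu$-norm at most $Cm^{-c}$. In the Poisson case $\max_j\zeta_j$ has the law of $Y_m$. In the empirical case the coordinates of $\zeta$ are $m^{1/2}(W(f_{s,t})-W(1)\int f_{s,t}\,d\mu)$, and their maximum is within $dm^{-1/2}|W(1)|$ of $Y_m$. This proves (2.1).

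***Proof of the Lower Bound.*** The slabs of one direction show that $Y_m$ dominates the maximum of $m$ independent standard normal variables. Hence $P(Y_m>L^{1/2})\ge7/8$. With probability at least $1-1/m$, no pair with $mv(f_{s,t})<1/(2d+4)$ reaches the level $L^{1/2}$. So with probability at least $3/4$, $Y_m$ equals the maximum $Y'$ over the other pairs.

Nazarov's inequality [3] states that a maximum of $N$ centered jointly Gaussian variables, with variances at least $\sigma^2$, has a density bounded by $((2\log N)^{1/2}+2)/\sigma$. Therefore $P(|Y'-y|\le cL^{-1/2})\le1/2$ for all $y$. It follows that $\sigma_m\ge cL^{-1/2}/4$, and (2.1) gives (1.4).

In proving the upper bounds we may assume that $\nu\ge2$.

***Decomposition of an Increment.*** Put $\varepsilon=L^{-9}$. Call two $m$-slabs $S,S'$ *linked* if $m\mu(S\cap S')>\varepsilon$. A slab is linked to at most $d/\varepsilon$ others. A *cluster* $Q$ is a nonempty set of slabs of distinct directions that is connected under this relation. Write $J(Q)$ for its set of directions and $\bar Q$ for its union. Each slab belongs to at most $L^C$ clusters.

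For each cluster $Q$ and each $l\notin J(Q)$, fix a subdivision of $[0,1]$ into at most $d/\varepsilon+1$ intervals $I$ with $m\mu(\bar Q\cap\{z_l\in I\})\le\varepsilon$. This is possible because the marginals are continuous.

Consider a cell with lower corner $u$. Its $d$ slabs split into connected components, which are clusters. For a component $Q$ and $l\notin J(Q)$, let $\tilde u_l$ be the last subdivision point not exceeding $u_l$. Define
$$H_Q=\bar Q\cap\bigcap_{l\notin J(Q)}\{z_l\le\tilde u_l\},\qquad N_Q=\bar Q\cap\bigcup_{l\notin J(Q)}\{\tilde u_l<z_l\le u_l+1/m\}.$$
The sets $H_Q$ of the different components are disjoint, and $m\mu(N_Q)\le d^2\varepsilon$.

For $s,t$ in the cell, $f_{s,t}1_{H_Q}$ depends on $s,t$ only through the coordinates in $J(Q)$. If $f_{s,t}(z)\ne0$, then $z\le s\vee t$, and hence there are a component $Q$ and $j\in J(Q)$ with
$$s_j\wedge t_j<z_j\le s_j\vee t_j,\qquad z\in H_Q\cup N_Q.\tag{2.3}$$

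The *pieces* of a pair $(s,t)\in\mathscr G_m$ are those functions $f=f_{s,t}1_{H_Q}$ for which $mv(f)\ge L^{-3}$. Number them $f_1,\dots,f_r$, where $0\le r\le d$, and let $Q_1,\dots,Q_r$ be their clusters. Put $p_b=mv(f_b)$ and $x_b=x(f_b)$. By (2.3),
$$f_{s,t}=f_1+\dots+f_r+e,\qquad mv(e)\le CL^{-3},\qquad L^{-3}\le p_b\le|Q_b|,\tag{2.4}$$
and the summands have disjoint supports. In particular $x_1,\dots,x_r$ are independent.

Let $\mathscr A(S)$ be the set of all pieces, of all pairs, whose cluster contains the slab $S$. A piece is determined by $Q$, the points $\tilde u_l$, and $(s_j,t_j)_{j\in J(Q)}$. Consequently
$$|\mathscr A(S)|\le L^{A_1}.\tag{2.5}$$
Put $\bar L=L+(A_1+\nu+1)\log L$. Let $\Omega_m$ be the event that, for all pairs,
$$x_b^2\le2\bar L\quad(1\le b\le r),\qquad m^{1/2}|W(e)|\le L^{-1/2}.\tag{2.6}$$
There are $dm$ slabs, so $P(\Omega_m^c)\le dL^{-\nu-1}+m^{d+1}\exp(-cL^2)\le L^{-\nu}$.

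***Passage to a Finer Grid.*** The variable $Y_m$ is positive and has a continuous distribution. Define $a_m$ and $g_m$ by
$$P(Y_m\le a_m)=L^{-\nu},\qquad g_m=a_m/L^{1/2}.$$
Then $0<g_m\le C$ by (1.2). The following comparison is the core of the proof.

*Let $A$ be a sufficiently large constant. Let $m'$ be an integer such that $\Delta=\log(m'/m)$ satisfies $2A\log L\le\Delta\le L$, and put $\Delta'=\Delta-A\log L$. Then, with probability at least $1-2L^{-\nu}$, every pair in $\mathscr G_m$ satisfies*
$$\sum_{b=1}^rp_b^{1/2}(x_b^2+2\Delta')^{1/2}\le a_{m'}+2L^{-1/2}.\tag{2.7}$$

We take $A\ge4A_1+5$. In the three steps below, the constants $c,C$ do not depend on $A$.

*Step 1: descendants of a pair.* Fix $(s,t)\in\mathscr G_m$ and put $K=\lfloor m'/m\rfloor\ge L^{10}-1$. Move $s$ and $t$, by at most $1/m'$ in each coordinate, to points $y^0$ and $y^K$ of $(m')^{-1}\mathbb Z^d$ in the same cell. Join them by a lattice path $y^0,\dots,y^K$ in which each coordinate is monotone and changes by at most $1/m'$ per step.

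For $j\in J(Q_b)$ with $y_j^{i-1}\ne y_j^i$, say that step $i$ of piece $b$ *crosses* the $m'$-slab of direction $j$ between these two values. A slab is crossed by at most one step. Let $V_{b,i}$ be the union of the slabs crossed by step $i$ of piece $b$.

The function $f_{b,i}=f_{y^{i-1},y^i}1_{H_{Q_b}}$ vanishes outside $V_{b,i}$, so $m'v(f_{b,i})\le|Q_b|\le d$. The sum $\sum_if_{b,i}$ differs from $f_b$ on a set of measure at most $2d/m'$. Also, each point lies in at most $d$ of the sets $V_{b,i}$. Thus
$$\frac1K\sum_im'v(f_{b,i})\ge p_b-\frac{2d}K,\qquad\frac1K\sum_im'\mu(V_{b,i}\cap N_{Q_b})\le2d^3L^{-9}.$$
By the first inequality, a fraction at least $L^{-5}/(2d)$ of the steps have $m'v(f_{b,i})\ge p_b-L^{-5}$. By the second, a fraction at most $2d^3L^{-6}$ have $m'\mu(V_{b,i}\cap N_{Q_b})>L^{-3}$. So each piece has at least $e^\Delta L^{-6}$ *good* steps, meaning steps with
$$m'v(f_{b,i})\ge(1-L^{-2})p_b,\qquad m'\mu(V_{b,i}\cap N_{Q_b})\le L^{-3}.\tag{2.8}$$

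A *descendant* is a pair together with a good step $i_b$ for each of its pieces. Given a descendant, put $(s'_j,t'_j)=(y_j^{i_b-1},y_j^{i_b})$ for $j\in J(Q_b)$, and $s'_j=t'_j=y^0_j$ for the remaining $j$. Then $(s',t')\in\mathscr G_{m'}$. With $f'_b=f_{b,i_b}$, (2.3) and (2.8) give
$$f_{s',t'}=f'_1+\dots+f'_r+e',\qquad m'v(e')\le dL^{-3},\tag{2.9}$$
again with disjoint supports. There are at most $m^{2d+1}$ descendants. So with probability at least $1-1/m$, all of them satisfy $(m')^{1/2}|W(e')|\le L^{-1/2}$.

*Step 2: a distribution on the descendants.* Suppose that, with probability greater than $2L^{-\nu}$, some pair violates (2.7). On $\Omega_m$, the vector $(\lfloor x_b^2\rfloor)_{b\le r}$ of the first violating pair takes at most $L^C$ values. It therefore equals a fixed vector $(l_1,\dots,l_r)$, with $r\ge1$ and $l_b\le3L$, on an event of probability at least $L^{-C}$.

Let $\pi$ be the conditional law of the first violating pair given this event. Put $h_b=(l_b+1+2\Delta')^{1/2}$, so that $1\le h_b\le CL^{1/2}$. Every pair in the support of $\pi$ satisfies the non-random inequality
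$$\sum_bp_b^{1/2}h_b>a_{m'}+2L^{-1/2}.\tag{2.10}$$

For $\beta\subset\{1,\dots,r\}$ and any $m$-slabs $S_b$ we have
$$\pi(S_b\in Q_b\text{ for all }b\in\beta)\le L^C\prod_{b\in\beta}e^{-l_b/2}.$$
Indeed, on the event in question there are $f_b\in\mathscr A(S_b)$, $b\in\beta$, with disjoint supports and $x(f_b)^2\ge l_b$. The bound then follows from (2.5) and independence.

Draw a pair from $\pi$, and then choose its good steps independently and uniformly. Let $\pi'$ be the law of the resulting descendant. An $m'$-slab crossed by $i_b$ lies in a slab of $Q_b$ of the same direction, and determines that slab. Hence, for any $m'$-slabs $S'_b$,
$$\pi'(i_b\text{ crosses }S'_b\text{ for all }b\in\beta)\le L^C\prod_{b\in\beta}e^{-l_b/2-\Delta}.\tag{2.11}$$

*Step 3: second moments.* We apply the second moment method with the weights $\pi'$ (cf. Lyons [11]). For a descendant $\omega'$, let $I(\omega')$ be the indicator that $x(f'_b)\ge h_b$ for all $b$. Put $\Sigma=\sum_{\omega'}\pi'(\omega')I(\omega')$. Then $\mathscr E\Sigma=P_0:=\prod_b\bar\Phi(h_b)$, where $\bar\Phi$ is the standard normal tail.

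Fix $\omega'$. Call an $m'$-slab *near* if it meets $\bigcup_b\{f'_b\ne0\}$ in measure greater than $L^{-\nu-6}/m'$. There are at most $d^2L^{\nu+6}$ near slabs. For a second descendant $\omega''$, with functions $f''_b$, let $\beta$ be the set of $b$ whose chosen step crosses a near slab.

By (2.4) and (2.8), the variables $x(f'_b)$, $b\le r$, and $x(f''_b)$, $b\notin\beta$, have correlations at most $CL^{-\nu-3}$ in absolute value. Their covariance matrix thus has its eigenvalues in $[1-\rho,1+\rho]$, with $\rho=CL^{-\nu-3}$. So their joint density is at most $1+C\rho$ times that of independent $N(0,1+\rho)$ variables. Since $-(\log\bar\Phi)'(h)\le h+1$ for $h\ge0$, and $h_b^2\le CL$, we obtain
$$\mathscr EI(\omega')I(\omega'')\le(1+CL^{-\nu-2})\,P_0^2\Big/\prod_{b\in\beta}\bar\Phi(h_b).$$
Now $\bar\Phi(h_b)\ge cL^{-1/2}e^{-l_b/2-\Delta'}$. Sum over $\omega''$, using (2.11) for each nonempty $\beta$ and each choice of near slabs, and then sum over $\omega'$. For $A$ large enough this gives
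$$\mathscr E\Sigma^2/P_0^2\le(1+CL^{-\nu-2})(1+L^{C-A})\le1+L^{-\nu-1}.$$

By Chebyshev's inequality, $P(\Sigma=0)\le L^{-\nu-1}$. So by (2.8)–(2.10), with probability at least $1-L^{-\nu-1}-1/m$ some descendant yields
$$Y_{m'}\ge(1-L^{-2})\sum_bp_b^{1/2}h_b-L^{-1/2}>a_{m'}.$$
This contradicts $P(Y_{m'}\le a_{m'})\ge(2L)^{-\nu}$, and (2.7) is proved.

***A Bound for the Fluctuations.*** From now on $p_b$ and $x_b$ refer to the first pair at which $Y_m$ is attained. Call a piece *low* if $x_b^2\le L$, and put
$$\Gamma^2=\sum_{b\ \mathrm{low}}\frac{p_b}{1+(x_b^2-A\log L)_+}\le d.$$
*Then*
$$\sigma_m\le C(L^{-1/2}+\|\Gamma\|_\nu).\tag{2.12}$$

We need a weighted form of Talagrand's inequality [17], which we derive by the usual semigroup argument (see [1, 4]). Let $\Psi$ be a locally Lipschitz function of a standard Gaussian vector, square integrable together with its gradient. For the Ornstein–Uhlenbeck semigroup $P_t$,
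$$\operatorname{Var}\Psi=2\int_0^\infty e^{-2t}\sum_i\|P_t\partial_i\Psi\|_2^2\,dt .$$
Let $w_i\ge1$ be random variables with $\mathscr Ew_i\le2$. Hypercontractivity and Hölder's inequality give
$$\|P_t\partial_i\Psi\|_2^2\le\|\partial_i\Psi\|_{1+e^{-2t}}^2\le2\,\mathscr E\big[(\partial_i\Psi)^2w_i^{-\tanh t}\big].$$
Integration over $t$ yields
$$\operatorname{Var}\Psi\le C\,\mathscr E\sum_i\frac{(\partial_i\Psi)^2}{1+\log w_i}.\tag{2.13}$$

Let $O_i$ be the atoms of positive measure of the finite algebra generated by the $m$-slabs, the functions $f_{s,t}$ with $(s,t)\in\mathscr G_m$, and their pieces. Regard $Y_m$ as a function of the independent standard normal variables $x(1_{O_i})$. Almost surely $(\partial_iY_m)^2=m\mu(O_i\cap\{f_{s,t}\ne0\})$, where $(s,t)$ is the maximizing pair. Take
$$w_i=1+\frac1{2dL^{A_1}}\sum_{S\supset O_i}\ \sum_{f\in\mathscr A(S)}\exp(x(f)^2/4),$$
where $S$ runs over the $d$ slabs containing $O_i$. Then $\mathscr Ew_i\le2$ by (2.5).

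If $f_b\ne0$ on $O_i$, then $f_b$ occurs in this sum, so $4\log w_i\ge(x_b^2-A\log L)_+$. Together with (2.4) this gives
$$\sum_i\frac{(\partial_iY_m)^2}{1+\log w_i}\le C(L^{-1}+\Gamma^2).$$
Let $y$ be a median of $Y_m$, and apply (2.13) to $\Psi=(Y_m-y)_\pm^{\nu/2}$. As $P(\Psi=0)\ge\frac12$, we have $\mathscr E\Psi^2\le2\operatorname{Var}\Psi$. Hence
$$\mathscr E(Y_m-y)_\pm^\nu\le C\,\mathscr E\big[(Y_m-y)_\pm^{\nu-2}(L^{-1}+\Gamma^2)\big],$$
and Hölder's inequality gives (2.12).

We now combine (2.7) and (2.12). For $m,m'$ as in (2.7), put
$$\gamma=\gamma(m,m')=g_{m'}-g_m+A_2\frac{\log L}L,\qquad\lambda=(1+\Delta'/\bar L)^{1/2}.$$
Note that $|\lambda-(1+\Delta/L)^{1/2}|\le C(\log L)/L$. Let $\Omega$ be the event on which (2.6) and (2.7) hold for all pairs and $Y_m>a_m$. Then $P(\Omega^c)\le4L^{-\nu}$.

On $\Omega$ we have $\sum_bp_b^{1/2}|x_b|\ge a_m-L^{-1/2}$. Subtract $\lambda$ times this inequality from (2.7). For $A_2$ large enough,
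$$\sum_bp_b^{1/2}\big\{(x_b^2+2\Delta')^{1/2}-\lambda|x_b|\big\}\le a_{m'}-\lambda a_m+4L^{-1/2}\le(L+\Delta)^{1/2}\gamma.\tag{2.14}$$
Each term on the left is nonnegative by (2.6). In particular $\gamma\ge0$.

For a low piece, $\lambda^2x_b^2\le x_b^2+\Delta'$, so the expression in braces is at least $c\Delta(x_b^2+\Delta)^{-1/2}$. Thus on $\Omega$ every low piece satisfies
$$p_b\le CL\gamma^2(x_b^2+\Delta)/\Delta^2.\tag{2.15}$$
Since $x_b^2+\Delta\le2\Delta(1+(x_b^2-A\log L)_+)$, it follows that $\Gamma^2\le CL\gamma^2/\Delta$ on $\Omega$. The complement of $\Omega$ contributes at most $C/L$ to $\|\Gamma\|_\nu$. *We conclude that, whenever $2A\log L\le\Delta\le L$,*
$$\gamma(m,m')\ge0,\qquad\sigma_m\le C\big\{L^{-1/2}+(L/\Delta)^{1/2}\gamma(m,m')\big\}.\tag{2.16}$$

***Proof of Theorem 1.2(i).*** Any $k\ge m^2$ can be reached from $m$ by a chain of integers whose successive logarithms have ratios in $[\frac54,2]$. To see this, insert $\lceil m^{3/2}\rceil$ if $k>m^2$, and repeat.

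The terms of (1.7) with $m_i<m_0$ have a bounded sum by (1.2). Refine the rest of the sequence to such a chain, still denoted $(m_i)$, and put $L_i=\log m_i$. By (2.1) and (2.16),
$$m_i^{1/2}\overline D(m_i)\le C\big\{L_i^{-1/2}+\gamma(m_i,m_{i+1})\big\}.$$
The $L_i$ grow geometrically, and the differences of the bounded sequence $g_{m_i}$ telescope. This proves (1.7). If $m^{1/2}\overline D(m)$ did not tend to zero, a sufficiently sparse subsequence would contradict (1.7).

***Proof of (1.5).*** Apply $\gamma\ge0$ directly if $k\le m^2$, and along a chain otherwise. This gives
$$g_k\ge g_m-A_3(\log L)/L\qquad\text{for all }k\ge mL^{2A}.\tag{2.17}$$
Put $m^+=\lceil m\exp(\log^2L)\rceil$, and let
$$\mathscr X_0=\{m\ge m_0:\ g_{m^+}-g_m>(A_3+1)(\log L)/L\}.$$
For $m\notin\mathscr X_0$, (2.16) with $m'=m^+$ gives $\sigma_m\le CL^{-1/2}$. By (2.1), $\mathscr X(F)\subset\mathscr X_0$ if $C_2$ is large enough.

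Let $m_1=\min\mathscr X_0$, and let $m_{i+1}$ be the first element of $\mathscr X_0$ that is at least $m_i^{++}$, as long as these exist. With $L_i=\log m_i$, (2.17) gives
$$g_{m_{i+1}}\ge g_{m_i^+}-A_3(\log L_i)/L_i\ge g_{m_i}+(\log L_i)/L_i.$$
Hence $\sum_i(\log L_i)/L_i\le C$. The intervals $[m_i,m_i^{++})$ cover $\mathscr X_0$, and $\log(m_i^{++}/m_i)\le3\log^2L_i$. The $i$th interval therefore contributes at most $C(\log L_i)/L_i$ to the series in (1.5). This proves (1.5).

***Finiteness of the Exceptional Set.*** By (2.17), $g_m$ converges to a limit $g(F)$. Gaussian concentration [10] gives $P(|Y_m-\mathscr EY_m|\ge y)\le2e^{-y^2/(2d)}$, so $|a_m-\mathscr EY_m|\le C(\log L)^{1/2}$. Consequently
$$(m/L)^{1/2}M(B;m)\to g(F)\quad\text{in mean.}\tag{2.18}$$
For $d=1$ the limit is $\sqrt2$, as in Lévy's theorem.

We claim that *$\mathscr X(F)$ is finite whenever $g(F)>(d-1)\sqrt2$.* Take $m'=m^2$. Then $\gamma\to0$, and (2.15) shows that on $\Omega$ every low piece has $p_b\le C\gamma^2=o(1)$. If there is a low piece, the other pieces involve at most $d-1$ directions. Then (2.4) and (2.6) give
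$$a_m<Y_m\le(d-1+o(1))(2L)^{1/2},$$
which is impossible for large $m$. So $\Gamma=0$ on $\Omega$ for all large $m$. Now (2.12) gives $\sigma_m\le CL^{-1/2}$, with $C$ independent of $F$, and the claim follows from (2.1). This settles $d=1$.

Let $d=2$. If $F(u,u)=u$ for all $u$, then $F(s,t)=s\wedge t$. In that case $M(B;m)$ has the same law as for $d=1$, and (2.1) gives the result.

Otherwise $\alpha=(1-F(u,u))/(1-u)>1$ for some $u<1$. The increments of $t\mapsto B(t,t)$ over the grid intervals in $[u,1]$ are independent. Their variances are at most $2/m$ and have average $(\alpha+o(1))/m$. So for each $\alpha'<\alpha$, a proportion of them bounded away from zero have variance at least $\alpha'/m$. Hence
$$g(F)\ge(2\alpha)^{1/2}>\sqrt2,\tag{2.19}$$
and the claim applies.

Finally, assume (1.6) and let $0<\theta<\frac12$. Choose $\eta$ so small that the disjoint sets
$$E_j=\{z_j>1-\eta,\ z_l\le1-\eta\text{ for all }l\ne j\}$$
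have measure at least $(1-\theta)\eta$. Consider the $m$-slabs $S$ of direction $j$ inside $\{z_j>1-\eta\}$. For large $m$, at least a third of them have $m\mu(S\cap E_j)\ge1-2\theta$. Let $S_j$ be the slab that maximizes $W(1_{S\cap E_j})$.

The increment of $B$ from the lower to the upper corner of the cell determined by $S_1,\dots,S_d$ is $\sum_jW(1_{S_j\cap E_j})$, plus the noise of a set outside $\bigcup_jE_j$. Given the noise on $\bigcup_jE_j$, the latter term is centered Gaussian with variance at most $d/m$. Thus $g(F)\ge d(2-4\theta)^{1/2}$, and the claim applies for small $\theta$. Theorem 1.1 is proved.

***Proof of Theorem 1.2(ii).*** Repeating the last coordinate of the underlying random vector leaves $M(B;m)$ unchanged. By (2.1) it is therefore enough to treat $B$ with $d=3$ and $\nu=1$, provided the $m_i$ can be taken arbitrarily large.

Consider the bivariate d.f.'s
$$G_w(s,t)=(1-w)(s\wedge t)+w(s+t-1)_+,\qquad0\le w\le1.$$
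We have $g(G_0)=\sqrt2$, and $g(G_1)\ge2$ by (2.19). For $w<w'$, the Gaussian processes of $G_w$ and $G_{w'}$ can be written as a common process plus $(w'-w)^{1/2}$ times the process of $G_0$ and of $G_1$, respectively. So $w\mapsto g(G_w)$ is continuous, by (1.2) and (2.18). We can thus choose members $G^{(i)}$ of this family with
$$g(G^{(i)})=\kappa_i:=\tfrac32+\tfrac12\sum_{j<i}\theta_j.$$
Put $\tau_i=\theta_i^2/36$. Then
$$\kappa_j+2(2\tau_j)^{1/2}<\kappa_i\qquad\text{for }j<i.\tag{2.20}$$

The d.f. $F$ will be an ordinal sum (cf. Nelsen [13]). The $m_i$ will be powers of 2, chosen successively, with $m_1\ge4$ and $m_{i+1}\ge m_i^2$. Let $I_1=(1/m_1,1]$ and $I_i=(1/m_i,1/m_{i-1}]$ for $i\ge2$. Split $I_i$ into consecutive intervals $I_i^-,I_i^0,I_i^+$, the outer two of length $1/m_i$. On $I_i^3$ we place five measures:

- mass $|I_i^0|$, distributed as the image of $G^{(i)}$ under $(s,t)\mapsto(\phi(s),\phi(t),\phi(t))$, where $\phi$ is the increasing affine map of $(0,1]$ onto $I_i^0$;
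- mass $(1-\tau_i)/m_i$, uniformly on the increasing diagonal of each of $(I_i^-)^3$ and $(I_i^+)^3$;
- mass $\tau_i/m_i$, uniformly on the increasing diagonal of each of $I_i^-\times I_i^-\times I_i^+$ and $I_i^+\times I_i^+\times I_i^-$.

The sum over $i$ has uniform marginals and defines $F$. Denote the five independent Gaussian processes, in this order, by $B_i^0,B_i^-,B_i^+,B_i',B_i''$, and their sum by $B_i$.

Keep $m_1,\dots,m_{i-1}$ fixed and let $m=m_i\to\infty$. On each cell, at most one of $B_1,\dots,B_i$ and $B_{>i}=B-\sum_{j\le i}B_j$ is non-constant. So $M(B;m)$ is the largest of their moduli. We examine these in turn.

The process $B_{>i}$ is a rescaled Gaussian process of a member of $\mathscr F_3$, with total mass $1/m$. Its range is at most twice its modulus on the partition of $[0,1/m]^3$ into eight cubes. So by (1.2), $\mathscr E\,m^{1/2}M(B_{>i};m)\le C$, whatever the later choices are.

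For $j<i$, at most one of $B_j^0,B_j^-,B_j^+$ is non-constant on each cell. Scaling and (2.18) give
$$(m/L)^{1/2}M(B_j;m)\le\kappa_j+2(2\tau_j)^{1/2}+o_P(1).\tag{2.21}$$

For $B_i$, put
$$T=m^{1/2}M(B_i^0;m),\qquad V=m^{1/2}(\sup B_i'-\inf B_i').$$
These variables are independent. We have $T/L^{1/2}\to\kappa_i$ in probability, and $V$ is distributed as $\tau_i^{1/2}$ times the range of Brownian motion on $[0,1]$.

The process $B_i^0$ is a function of $(t_1,t_2\wedge t_3)$. Its largest oscillation is therefore attained on a cell $R_1\times R_2\times I_i^+$ with $R_1,R_2\subset I_i^0$. On this cell $B_i^0$ depends only on $(t_1,t_2)$, while $B_i'$ depends only on $t_3$ and runs through its whole range. The other three processes are constant there. Hence $m^{1/2}B_i$ has oscillation exactly $T+V$ on this cell.

For an arbitrary cell there are three cases. Note that $B_i^-$ and $B_i^+$ are constant on every cell on which $B_i^0$ is not.

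1. If $B_i^0$ is constant, the oscillation of $m^{1/2}B_i$ is $O_P(1)$, uniformly over such cells.
2. If $B_i^0$ is not constant and $B_i''$ is constant, the oscillation is at most $T+V$.
3. If neither is constant, the first two sides of the cell lie above $I_i^0$. There $B_i^0$ is a single Brownian motion in $t_3$, so the oscillation is at most $(\sqrt2+o_P(1))L^{1/2}$, uniformly over such cells.

Since $\kappa_i>\sqrt2$, these cases and (2.20)–(2.21) show that, for $m=m_i$ large enough and whatever the later choices,
$$P\big(m^{1/2}M(B;m)=T+V\big)\ge\tfrac34.$$
The range of Brownian motion has a continuous distribution, and $V$ is independent of $T$. So there is an absolute $c>0$ with $P(|T+V-y|\le c\theta_i)\le\frac12$ for all $y$. Thus
$$m_i^{1/2}D_1(B;m_i)\ge c\theta_i/4.$$
Choose $m_i\ge k_i$ also so large that the error in (2.1) is at most $c\theta_i/16$. Then (1.8) holds with $C_5=c/8$, and Theorem 1.2 is proved.

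## 3. Some Comments

The proof explains the role of dimension three. A large fluctuation arises when one coordinate of the maximizing cell is confined to a few slabs and still contributes to the increment. For a fixed $F$, (2.15) shows that the variance of this contribution, multiplied by $m$, tends to zero. The other coordinates must then produce the entire leading term. One coordinate gives at most the constant $\sqrt2$ in (2.18), and in dimension two this is too little unless $F(s,t)=s\wedge t$. Two coordinates can give a whole interval of constants, and the construction for (1.8) moves upward through this interval.

For $d=2$ the largest element of $\mathscr X(F)$ cannot be bounded independently of $F$. Given $m$, start from the uniform distribution on the diagonal, and interchange the first and last grid intervals of the second coordinate. As in the last proof, with probability tending to one, $m^{1/2}M(B;m)$ equals the normalized modulus of the middle part plus the larger of two independent Brownian ranges. Together with (1.7) and (2.1), this shows that $\sup_F\overline D(m)$ has exact order $m^{-1/2}$ for every $d\ge2$.

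We do not know whether the factor $\log\log m$ in (1.5) can be removed. It can be moved into the upper bound. Taking $m^+=\lceil mL^{2A}\rceil$ in the proof of (1.5) gives
$$\overline D(m)\le C\Big(\frac{\log\log m}{m\log m}\Big)^{1/2}\tag{3.1}$$
for all $m\ge m_0$ outside a set over which $\sum1/(m\log m)\le C$.

Finally, our results concern the grid modulus (1.1) used in [8]. The modulus taken over all $s,t$ with $|s-t|_\infty\le1/m$ lies within constant factors of it. Such a comparison does not transfer central moments, so that modulus would need a separate argument.
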